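\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left|#1\right|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\Large Proving Integrality in Matching for Distributional Balance\\ by Counting Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the integrality theorem of Bennett, Vielma, and Zubizarreta for matching with distributional covariate balance. The proof has three features. First, it is elementary: it comes down to a homogeneous linear system with fewer independent equations than unknowns, and needs no alternating paths, network flows, or total unimodularity. Second, a single argument covers two covariates and nested covariates. It shows more generally that the linear-sized formulation is integral whenever the covariates split into two nested groups. Third, the same argument applies to the quadratic-sized formulation with nested covariates. The original statement also asserts that the quadratic-sized formulation is integral for two arbitrary covariates. We show with four units that this clause is false, and we prove the rest of the theorem, including polynomial-time solvability of both formulations.
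\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Balancing covariates by linear programming}

In an observational study, two matched samples are finely balanced on a nominal covariate if they have the same number of units in each of its categories \citep{rosenbaum2007}. When fine balance cannot be attained, one can minimize the deviation from it, either with network flows \citep{yang2012,pimentel2015} or with mixed integer programming \citep{zubizarreta2012}.

\citet{bennett2018} study two formulations of this problem. The quadratic-sized one decides which units are paired, and the linear-sized one decides only which units are selected. Their main theoretical result (Proposition 4.2 in the arXiv version, to which we refer throughout) states that if there are at most two covariates, or if the covariates are nested, then the linear programming (LP) relaxations of both formulations are \emph{integral}, meaning that all their extreme points are integer vectors. They conclude that in these cases both problems can be solved in polynomial time.

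\subsection{Three existing approaches}

The first approach to this result is the original one. It follows a path or a cycle of fractional variables and perturbs them with alternating signs. For a path, the imbalance variables at the two ends are adjusted according to the parity of its length and the signs of the imbalances. Nested covariates take a further argument.

The second approach uses network structure. \citet{hochbaum2020network} give the shortest proof we know of for two covariates. They split each imbalance into an excess and a deficit, rewrite the sample size constraint in the new variables, and check that the resulting matrix meets a classical criterion for total unimodularity. Integrality then follows from the theorem of \citet{hoffman1956}. For nested covariates, \citet{pimentel2015} construct a different network.

The third approach is to appeal to general polyhedral theory. The incidence matrix of a union of two laminar families is totally unimodular (\citealt{edmonds1970}; see also \citealt{budish2013}), and both covariate structures are of this kind. Like the second approach, this one leaves the main step to a quoted theorem. It also needs a separate treatment of the absolute values, since the two inequalities that express an absolute value produce a minor equal to $\pm2$.

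\subsection{Main ideas}

Given a solution with $n$ fractional matching variables, we hold fixed every category total that is an integer, whether or not it equals its target. The other totals are not at their targets, which are integers. All the absolute values are then locally linear, and no sign needs to be tracked.

It remains to see that the solution can still move. An integer sum cannot have exactly one fractional term, so a nested group of covariates imposes at most $n/2$ independent equations. Two groups impose at most $n-1$, because both fix the sample size. This leaves a degree of freedom, so the solution is not an extreme point.

Both ingredients have precedents. The count is the one that \citet[Chapters 1 and 5]{lau2011} use for assignment and matroid intersection. Freezing integer sums while the others move between consecutive integers is the principle of the rounding procedure of \citet{budish2013}, and our Lemma~\ref{lem:direction} can also be deduced from their theorem or from that of Edmonds. Our contribution is to combine these ideas into a direct proof for the matching formulations as they are written, and to extend and correct the statement. The proof of integrality uses none of the results cited above.

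\subsection{Outline}

In Section~\ref{sec:formulations} we define the formulations and state the results. In Section~\ref{sec:summary} we summarize and comment on extensions. Appendix~\ref{app:proofs} contains the proof of integrality and the counterexamples.

\section{Integral formulations for distributional balance}
\label{sec:formulations}

We describe the two formulations in Section~\ref{sec:two}. In Section~\ref{sec:strength} we compare their relaxations, give conditions under which each is integral, and show that neither condition can be relaxed by one more covariate.

\subsection{A large and a small formulation}
\label{sec:two}

We keep the notation of \citet{bennett2018}. A template sample $\cT$ of $T$ units is to be matched into a sample $\cL$ of $L$ units. We assume $1\le T\le L$, since everything below is infeasible if $T>L$. There is a set $\cP$ of $P$ covariates, and covariate $p$ partitions $\cL$ into categories $\cL_{p,k}$, $k\in\cK(p)$. The integer $N_{p,k}$ counts the template units in category $k$ of covariate $p$. For a vector $y$ and a set $S$ of its indices, write $y(S)=\sum_{e\in S}y_e$.

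In the quadratic-sized formulation, $m_{t,\ell}$ indicates that $t$ is paired with $\ell$:
\begin{equation}\label{large}
\begin{aligned}
&\underset{v,\,m}{\text{minimize}} && \sum\nolimits_{p\in\cP}\sum\nolimits_{k\in\cK(p)}v_{p,k}\\
&\text{subject to} && \abs{m(\cT\times\cL_{p,k})-N_{p,k}}\le v_{p,k}, && p\in\cP,\ k\in\cK(p),\\
& && m(\cT\times\{\ell\})\le1, && \ell\in\cL,\\
& && m(\{t\}\times\cL)=1, && t\in\cT,\\
& && m\in\{0,1\}^{\cT\times\cL}.
\end{aligned}
\end{equation}
In the linear-sized formulation, $z_\ell$ indicates that $\ell$ is selected:
\begin{equation}\label{small}
\begin{aligned}
&\underset{v,\,z}{\text{minimize}} && \sum\nolimits_{p\in\cP}\sum\nolimits_{k\in\cK(p)}v_{p,k}\\
&\text{subject to} && \abs{z(\cL_{p,k})-N_{p,k}}\le v_{p,k}, && p\in\cP,\ k\in\cK(p),\\
& && z(\cL)=T,\\
& && z\in\{0,1\}^{\cL}.
\end{aligned}
\end{equation}
The LP relaxations replace $\{0,1\}$ by $[0,1]$.

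A set of covariates is \emph{nested} if it can be ordered so that every category of a later covariate lies inside a category of each earlier one. Sets with at most one covariate are nested. A family of sets is \emph{laminar} if any two members are disjoint or one contains the other. The categories of a nested set of covariates thus form a laminar family.

\subsection{Strength of the formulations}
\label{sec:strength}

We begin with the equivalence of the two relaxations. This is Proposition 4.1 of \citet{bennett2018}, whose recursive construction can be replaced by an average.

\begin{proposition}\label{prop:projection}
The map $(v,m)\mapsto(v,z)$ with $z_\ell=m(\cT\times\{\ell\})$ sends the LP relaxation of \eqref{large} onto that of \eqref{small}. In particular, the relaxations have the same optimal value.
\end{proposition}

\begin{proof}
The balance constraints correspond under the map. If $(v,m)$ is feasible, then $0\le z_\ell\le1$ and $z(\cL)=T$. Conversely, if $(v,z)$ is feasible, then $m_{t,\ell}=z_\ell/T\in[0,1]$ has row sums $1$ and column sums $z_\ell\le1$.
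\end{proof}

The next proposition is the main result. We prove it in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:main}
Suppose that $\cP$ is the union of two nested sets of covariates, as is the case if $P\le2$ or if $\cP$ is nested. Then:
\begin{enumerate}
\item the LP relaxation of \eqref{small} is integral;
\item if $\cP$ itself is nested, the LP relaxation of \eqref{large} is also integral;
\item both \eqref{large} and \eqref{small} have the same optimal value as their LP relaxations, and both are solved in polynomial time by computing an optimal extreme point of the relaxation of \eqref{small}.
\end{enumerate}
\end{proposition}

The one clause of the original statement that is missing here concerns the extreme points of the relaxation of \eqref{large} with two covariates that are not nested. Part 2 of the following lemma shows that this clause is false. Part 1 recovers Lemma 4.3 of \citet{bennett2018} without a computer enumeration.

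\begin{lemma}\label{lem:examples}
There are instances with $T=2$, $L=4$, and binary covariates in which
\begin{enumerate}
\item $P=3$ and neither LP relaxation is integral;
\item $P=2$ and the LP relaxation of \eqref{large} has a fractional optimal extreme point.
\end{enumerate}
Part 1 also holds with $T=3$, $L=5$, and three categories per covariate.
\end{lemma}

The original proof transfers integrality from \eqref{small} to \eqref{large} through the equivalence of the relaxations. That equivalence is only a projection, which can send a fractional extreme point to a point that is not extreme. The failure agrees with a result of \citet{hochbaum2020algorithms}: minimum distance matching with fine balance on two covariates is NP-hard. If the relaxation of \eqref{large} were integral, that problem would be a linear program over its face $v=0$.

\section{Summary and remarks}
\label{sec:summary}

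We have derived the integrality of both formulations from one count, which has room for two laminar families. In the linear-sized formulation, both families are available for covariates. For instance, one can balance region, county, and school together with broad and fine income brackets. In the quadratic-sized formulation, the template units take up one of the families, and only one is left for covariates. This explains why the two formulations need different hypotheses.

The proof uses little about the measure of imbalance. It shows equally that the matching variables are integers at every extreme point when each absolute value is replaced by a convex piecewise linear function of the category total with integer breakpoints. Integer lower and upper bounds on the category totals can also be added.

\begin{thebibliography}{99}

\bibitem[Bennett et~al.(2018)]{bennett2018}
Bennett, M., Vielma, J.~P., and Zubizarreta, J.~R. (2018), ``Building Representative Matched Samples with Multi-valued Treatments in Large Observational Studies,'' arXiv:1810.06707. Published in \emph{Journal of Computational and Graphical Statistics} (2020), 29, 744--757.

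\bibitem[Budish et~al.(2013)]{budish2013}
Budish, E., Che, Y.-K., Kojima, F., and Milgrom, P. (2013), ``Designing Random Allocation Mechanisms: Theory and Applications,'' \emph{American Economic Review}, 103, 585--623, and online appendices.

\bibitem[Edmonds(1970)]{edmonds1970}
Edmonds, J. (1970), ``Submodular Functions, Matroids, and Certain Polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 69--87.

\bibitem[Hochbaum et~al.(2020)]{hochbaum2020algorithms}
Hochbaum, D.~S., Levin, A., and Rao, X. (2020), ``Algorithms and Complexity for Variants of Covariates Fine Balance,'' arXiv:2009.08172.

\bibitem[Hochbaum and Rao(2020)]{hochbaum2020network}
Hochbaum, D.~S. and Rao, X. (2020), ``Network Flow Methods for the Minimum Covariates Imbalance Problem,'' arXiv:2007.06828.

\bibitem[Hoffman and Kruskal(1956)]{hoffman1956}
Hoffman, A.~J. and Kruskal, J.~B. (1956), ``Integral Boundary Points of Convex Polyhedra,'' in \emph{Linear Inequalities and Related Systems}, Princeton University Press, 223--246.

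\bibitem[Lau et~al.(2011)]{lau2011}
Lau, L.~C., Ravi, R., and Singh, M. (2011), \emph{Iterative Methods in Combinatorial Optimization}, Cambridge University Press.

\bibitem[Pimentel et~al.(2015)]{pimentel2015}
Pimentel, S.~D., Kelz, R.~R., Silber, J.~H., and Rosenbaum, P.~R. (2015), ``Large, Sparse Optimal Matching with Refined Covariate Balance in an Observational Study of the Health Outcomes Produced by New Surgeons,'' \emph{Journal of the American Statistical Association}, 110, 515--527.

\bibitem[Rosenbaum et~al.(2007)]{rosenbaum2007}
Rosenbaum, P.~R., Ross, R.~N., and Silber, J.~H. (2007), ``Minimum Distance Matched Sampling with Fine Balance in an Observational Study of Treatment for Ovarian Cancer,'' \emph{Journal of the American Statistical Association}, 102, 75--83.

\bibitem[Schrijver(1986)]{schrijver1986}
Schrijver, A. (1986), \emph{Theory of Linear and Integer Programming}, Wiley.

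\bibitem[Yang et~al.(2012)]{yang2012}
Yang, D., Small, D.~S., Silber, J.~H., and Rosenbaum, P.~R. (2012), ``Optimal Matching with Minimal Deviation from Fine Balance in a Study of Obesity and Surgical Outcomes,'' \emph{Biometrics}, 68, 628--636.

\bibitem[Zubizarreta(2012)]{zubizarreta2012}
Zubizarreta, J.~R. (2012), ``Using Mixed Integer Programming for Matching in an Observational Study of Kidney Failure after Surgery,'' \emph{Journal of the American Statistical Association}, 107, 1360--1371.

\end{thebibliography}

\newpage
\appendix
\refstepcounter{section}\label{app:proofs}
\section*{Appendix A: Proofs}

The following lemma contains the count.

\begin{lemma}\label{lem:direction}
Let $\cA_1,\cA_2$ be laminar families of subsets of a finite set $E$, and let $y\in\R^E\setminus\Z^E$ satisfy $y(E)\in\Z$. Then there is a nonzero $d\in\R^E$ such that $d_e=0$ whenever $y_e\in\Z$, and $d(S)=0$ whenever $S\in\cA_1\cup\cA_2\cup\{E\}$ and $y(S)\in\Z$.
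\end{lemma}

\begin{proof}
Let $F=\{e:y_e\notin\Z\}$ and $n=\abs{F}\ge1$, and set $d=0$ outside $F$.

For each $i=1,2$ we build a partition of $F$. Start with the single block $F$, and go through the sets $S\in\cA_i$ with $y(S)\in\Z$ from largest to smallest. Every earlier set contains $S$ or misses it, so $S\cap F$ lies in one block. Split that block into $S\cap F$ and the rest, discarding empty parts. Since $y(F)$ and $y(S\cap F)$ are integers, $y$ always has an integer sum on every block. No block is therefore a singleton, and the partition has at most $n/2$ blocks.

Impose $d(B)=0$ for every block $B$ of each partition. These are at most $n$ equations in $n$ unknowns. They are linearly dependent, because those of either partition add up to $d(F)=0$. Hence they have a nonzero solution. It has the required property, since each relevant $S\cap F$ is a union of blocks of one partition.
\end{proof}

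\begin{proof}[Proof of Proposition~\ref{prop:main}]
We prove parts 1 and 2 together, with the following notation.
\begin{itemize}
\item For part 1, let $E=\cL$, $y=z$, and $S_{p,k}=\cL_{p,k}$. Let $\cA_1$ and $\cA_2$ consist of the categories of the two nested sets.
\item For part 2, let $E=\cT\times\cL$, $y=m$, and $S_{p,k}=\cT\times\cL_{p,k}$. Let $\cA_1$ consist of the sets $S_{p,k}$ and the columns $\cT\times\{\ell\}$, and let $\cA_2$ consist of the rows $\{t\}\times\cL$.
\end{itemize}
In either case both families are laminar, and $y(E)=T$ at every feasible point. The constraints involve $y$ only through its coordinates and the sums $y(S)$ with $S\in\cA_1\cup\cA_2\cup\{E\}$. Apart from the balance constraints, they are integer upper or lower bounds on these quantities.

Let $(v,y)$ be an extreme point. Then $v_{p,k}=\abs{y(S_{p,k})-N_{p,k}}$, since otherwise $v_{p,k}$ alone could move in both directions. So it suffices to show that $y$ is integral. If it is not, take $d$ from Lemma~\ref{lem:direction} and put
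\[
y^\varepsilon=y+\varepsilon d,\qquad v^\varepsilon_{p,k}=\abs{y^\varepsilon(S_{p,k})-N_{p,k}}.
\]
For small $\abs{\varepsilon}$, each of the quantities above either is an integer and does not move, or stays strictly between two consecutive integers. Thus all the bounds still hold, and no expression inside an absolute value changes sign. Hence $\varepsilon\mapsto(v^\varepsilon,y^\varepsilon)$ is feasible, affine, and nonconstant on an interval around $0$. This contradicts the choice of $(v,y)$.

For part 3, the relaxation of \eqref{small} is feasible (take $z_\ell=T/L$) and lies in the nonnegative orthant, where its objective is nonnegative. It therefore has an optimal extreme point. For a rational linear program that has such a point, one can be computed in polynomial time \citep[Chapters 13 and 14]{schrijver1986}. By part 1 this point solves \eqref{small}, and it selects $T$ units. Pairing them with the template units in any order gives a feasible solution of \eqref{large} with the same value. By Proposition~\ref{prop:projection} that solution is optimal for the relaxation of \eqref{large}, and hence for \eqref{large}.
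\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
All variables are nonnegative in both relaxations. Setting some of them to zero therefore defines a face, and the extreme points of a face are extreme points of the relaxation.

Let the template units $t_1,t_2$ have covariate values $(1,1,1)$ and $(2,2,2)$, so that every $N_{p,k}$ equals $1$. Let the units $1,2,3,4$ of $\cL$ have values
\[
(1,1,1),\qquad(2,2,1),\qquad(1,2,2),\qquad(2,1,2).
\]
With $v=0$, the three covariates impose, respectively,
\begin{equation}\label{six}
z_1+z_3=z_2+z_4=1,\qquad z_1+z_4=z_2+z_3=1,\qquad z_1+z_2=z_3+z_4=1.
\end{equation}
The only solution is $z_1=z_2=z_3=z_4=1/2$, which gives a fractional extreme point of the relaxation of \eqref{small}. By Proposition~\ref{prop:projection}, the face $v=0$ of the relaxation of \eqref{large} is a nonempty polytope on which every column sum is $1/2$. Its extreme points are therefore fractional too. This proves part 1. For three categories, add a unit with values $(3,3,3)$ to each sample; then $v=0$ imposes \eqref{six} and $z_5=1$, and the same argument applies.

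For part 2, drop the third covariate from the four-unit instance, and take the face of the relaxation of \eqref{large} given by
\[
v=0,\qquad m_{t_1,3}=m_{t_1,4}=m_{t_2,1}=m_{t_2,2}=0.
\]
The remaining variables $m_{t_1,1},m_{t_1,2},m_{t_2,3},m_{t_2,4}$ equal the column sums $z_1,z_2,z_3,z_4$. The two covariates impose the first four equations in \eqref{six}, and the rows $t_1,t_2$ impose the last two. The face thus consists of the single point at which these four variables equal $1/2$. This point is extreme, and it is optimal because its objective value is $0$.
\end{proof}

\end{document}
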